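# Learning Products or Learning Pairs? Regret Limits for Dynamic Assortment Planning with Known Utility Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dynamic assortment model of Sauré and Zeevi, in which a retailer offers at most $C$ of $N$ products to each of $T$ customers. Mean utilities are unknown, and utility shocks are i.i.d. with a known distribution. Consider the models that satisfy a quantitative identifiability condition with a sufficiently large fixed constant. For fixed $C\ge3$ and $T\ge N$, we prove that their worst-case regret is $\min\{N^{1/3}T^{2/3},N\sqrt T\}$ up to logarithmic factors. For $T\le N^4$ this holds uniformly over $3\le C\le N$. Thus the Logit rate $\sqrt{NT}$ does not extend to the general model, and forced exploration is nearly optimal until the horizon reaches $N^4$. On suitable instances with optimality gap $\Delta$, every consistent policy either loses order $N\Delta^{-2}\log T$ or explores order $N^2$ assortments. The upper bound of order $N\sqrt T$ carries a factor $C^3$ and logarithms. It needs no identifiability condition and holds for every known joint density of the shocks.

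*Key words:* assortment planning, demand learning, random utility, regret lower bounds

## 1. Introduction

**Motivation and objectives.** A retailer who can display $C$ of $N$ products faces combinatorially many assortments, and learns about demand only by offering them. Sauré and Zeevi (2013) showed how a random utility model removes this burden. When the noise distribution is known, $\lceil N/C\rceil$ test assortments identify all mean utilities. Forced exploration of these assortments gives regret at most $\kappa\lceil N/C\rceil\log T$ plus a constant, provided $\kappa$ exceeds an instance-specific threshold.

That threshold can be large. If the two best assortments differ in profit by $\Delta$, each test needs order $\Delta^{-2}\log T$ customers, and a poor test assortment loses a constant amount on every one of them. For the multinomial Logit model, later policies avoid this loss by learning from nearly optimal assortments. For fixed capacity, they reduce the coefficient of $\log T$ from $N/\Delta^2$ to $N/\Delta$, and the worst-case regret from $N^{1/3}T^{2/3}$ to about $\sqrt{NT}$.

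The general model has the same $N$ unknown parameters as the Logit, so one might expect the same improvement. This paper determines how much of it is available.

**Main findings.** We call a model *regular* if choice probabilities are Lipschitz in the mean utilities, and each mean utility is a Lipschitz function of that product's stand-alone purchase probability. Our lower bounds hold for regular models with $N\ge5$, any capacity $3\le C\le N$, sufficiently small $\Delta$, and $T\ge N$.

(i) On some instances with gap at least $\Delta$, every consistent policy either loses order $N\Delta^{-2}\log T$ or explores order $N^2$ distinct assortments. Its coefficient of $\log T$ is therefore at least of order $\min\{N/\Delta^2,N^2/\Delta\}$ (Theorem 1).

(ii) The worst-case regret is at least of order $\min\{N^{1/3}T^{2/3},N\sqrt T\}$. A single noise distribution, whose support has gaps, forces this rate for all $N$, $C$ and $T$ up to a power of $\log T$ (Theorem 2).

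(iii) One policy, which knows the horizon and the regularity constant, attains both rates for fixed $C$ up to logarithmic factors. Its bounds of order $N^2\Delta^{-1}\log T$ and $N\sqrt T$ need neither regularity nor independent shocks (Theorem 3). These two bounds grow polynomially with $C$, and we make no claim of computational efficiency.

The exponent two has a simple source. Choices depend on differences of utilities. Two small changes in mean utility can each be invisible in every good assortment, and yet together reverse a comparison between two products. The retailer must then either test single products in bad assortments or search through pairs in good ones. Conversely, every change in choice probabilities can be traced to pairs, so for fixed capacity no higher power of $N$ arises.

**Organization.** Section 2 reviews related work and Section 3 states the model. Sections 4 and 5 give the lower bounds and the policy. Section 6 compares them with existing results, and Section 7 concludes. The theorems are proved in Appendix A and the lemmas in Appendix B.

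## 2. Literature Review

**Dynamic assortment planning.** Caro and Gallien (2007) studied assortment learning with independent demands, and Rusmevichientong et al. (2010) treated Logit choice. The Logit case with bounded attraction values is now well understood. Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{NT})$, and Chen and Wang (2018) prove a matching lower bound for $C\le N/4$. Yang (2021) gives logarithmic bounds that are linear in the inverse gaps of the products. Without a capacity constraint, Chen, Wang and Zhou (2021) remove the dependence on $N$. If Logit parameters instead change adversarially over time, the regret can be of order $\sqrt{N^CT}$ (Chen, Han and Wang 2021).

**General noise distributions.** Our model is that of Sauré and Zeevi (2013). Saha and Gopalan (2020) also consider i.i.d. shocks. Under a condition on the noise, they identify a product of nearly maximal utility with a number of samples linear in $N$, but they do not consider revenue. We know of no earlier regret lower bound for the present model that exceeds the Logit rates.

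**Connection to structured bandits.** Actions that are informative but costly lead to $T^{2/3}$ regret in sparse linear bandits (Hao et al. 2020). The closest lower bound to ours is that of Tajdini et al. (2024) for submodular bandits. For sets of size two, it has the same form as Theorem 2, and we use their way of weighing costly tests against a search over pairs. In their problem each set can be assigned its own reward. Our task is to produce this trade-off from only $N$ location parameters and one known distribution, with the chosen product observed and assortments of every size allowed. The change-of-measure steps follow Lai and Robbins (1985) and Auer et al. (2002).

Our policy combines successive elimination (Even-Dar et al. 2006) with a random sampling argument from Clarkson (1995), used in active learning by Kane et al. (2017). The quantity we bound is a form of the star number (Hanneke and Yang 2015, Foster et al. 2021). The bound rests on a substitution argument of the kind used to invert demand systems (Berry et al. 2013).

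## 3. Problem Formulation

**Model primitives.** Product $i\in\mathcal N=\{1,\dots,N\}$ has a known margin $w_i\in(0,1]$, and $0$ denotes no purchase. The feasible assortments are $\mathcal S=\{S\subseteq\mathcal N:|S|\le C\}$, and we write $S^+=S\cup\{0\}$. A customer offered $S$ chooses the alternative in $S^+$ with the largest utility

$$U_i=\mu_i+\zeta_i,\qquad \mu_0=0 .$$

The shocks are independent across alternatives and customers, with known distribution $F$ and density $f$. Translating $F$ does not affect choices, so we do not center it. The vector $\mu$ is unknown and lies in $\Theta^N$ for a known interval $\Theta\subseteq\mathbb R$. A *model* is a triple $(F,\Theta,w)$.

Let $p(S,\mu)$ be the distribution of the choice, with $p_i(S,\mu)=0$ for $i\notin S^+$. The single-sale profit is $r(S,\mu)=\sum_{i\in S}w_ip_i(S,\mu)$, and $r^*(\mu)$ is its maximum over $\mathcal S$. The *gap* $\Delta(\mu)$ is the smallest positive value of $r^*(\mu)-r(S,\mu)$. Write $d_S(\mu,\gamma)$ for the total variation distance between $p(S,\mu)$ and $p(S,\gamma)$. Then

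$$|r(S,\mu)-r(S,\gamma)|\le d_S(\mu,\gamma).\tag{1}$$

**The dynamic problem.** A policy $\pi$ selects $S_t\in\mathcal S$ from past offers and choices. It may randomize and may know $T$. Its regret is

$$\mathcal R^\pi(T,\mu)=\mathbb E\sum_{t=1}^T\big(r^*(\mu)-r(S_t,\mu)\big).$$

Sauré and Zeevi divide this quantity by $r^*(\mu)$, which lies in $[0.8,1]$ in all our lower-bound instances. A policy is *consistent* if $\mathcal R^\pi(T,\mu)=o(T^s)$ for every $s>0$ and every $\mu\in\Theta^N$.

**Regular models.** Assumption 1 of Sauré and Zeevi asks that $\mu\mapsto p(\mathcal N,\mu)$ be Lipschitz and have a locally Lipschitz inverse. A worst-case analysis needs explicit constants, so we use the following counterpart. Let $\psi(x)=\mathbb P(x+\zeta_1>\zeta_0)$ be the purchase probability of a product of mean utility $x$ offered alone.

**Definition 1.** For $L\ge1$, a model is *$L$-regular* if

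- (R1) $d_S(\mu,\gamma)\le L\|\mu-\gamma\|_\infty$ for all $S\in\mathcal S$ and $\mu,\gamma\in\Theta^N$;
- (R2) $|x-y|\le L|\psi(x)-\psi(y)|$ for all $x,y\in\Theta$.

For given $C$ and bounded $\Theta$, the Logit and Probit models are $L$-regular for some $L$.

Throughout, $c$ and $K$ are positive absolute constants whose values may change from line to line.

## 4. Limits on Achievable Performance

### 4.1. Two lower bounds

Let $\Theta_0=[8,14]$. There are absolute constants $L_0$ and $\Delta_0>0$ for which the following two results hold.

**Theorem 1.** *Let $N\ge5$, $3\le C\le N$ and $0<\Delta\le\Delta_0$. There are an $L_0$-regular model $(F,\Theta_0,w)$ with everywhere positive density, and a vector $\mu\in\Theta_0^N$ with a unique optimal assortment and $\Delta(\mu)\ge\Delta$, with the following property. For every consistent policy $\pi$ and all sufficiently large $T$, either*

*(a) $\mathcal R^\pi(T,\mu)\ge cN\Delta^{-2}\log T$; or*

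*(b) at least $cN^2$ suboptimal assortments are each offered to at least $c\Delta^{-2}\log T$ customers in expectation.*

*In particular,*

$$\liminf_{T\to\infty}\frac{\mathcal R^\pi(T,\mu)}{\log T}\ge c\min\Big\{\frac N{\Delta^2},\frac{N^2}{\Delta}\Big\}.$$

**Theorem 2.** *Let $N\ge5$ and $3\le C\le N$. There are margins $w\in\{0.66,0.72,1\}^N$ such that the following hold for every $T\ge N$.*

*(a) In some $L_0$-regular model $(F,\Theta_0,w)$ with everywhere positive density, every policy satisfies*

$$\sup_{\mu\in\Theta_0^N}\mathcal R^\pi(T,\mu)\ge c\min\{N^{1/3}T^{2/3},\,N\sqrt T\}.$$

*(b) There is a distribution $F_\star$, not depending on $N$, $C$ or $T$, such that $(F_\star,\Theta_0,w)$ is $L_0$-regular and the same bound holds with $c$ replaced by $c/\log^5T$.*

The distributions in Theorems 1 and 2(a) also satisfy Assumption 1 of Sauré and Zeevi (Lemma 3 below). The density of $F_\star$ is bounded but vanishes on some intervals.

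**Remark 1 (Implications for policy design).** A central feature of the Sauré–Zeevi policies is that exploration is confined to order-$N$ assortments. For large $N$, such a policy falls under alternative (a) of Theorem 1, however those assortments are chosen. To beat the coefficient $N/\Delta^2$ on these instances, a policy must explore quadratically many assortments.

### 4.2. Proof outline and intuition

The instances have one high-margin *anchor* product and two classes $X$ and $Y$ of about $N/2$ products each. A shock is the sum of an integer part and a fractional part, and the two parts play different roles.

The integer part makes $X$ and $Y$ complementary for the retailer. The best assortments consist of the anchor, one product from $X$ and one from $Y$. All other assortments lose a constant per customer, whatever the capacity.

The fractional part is uniform on a comb of short intervals. Lowering the mean of one product $i\in X$ by a small amount $\tau$ changes essentially no choice in a good assortment. The same is true of raising the mean of one product $j\in Y$ by $\tau$. Making both changes moves about $\tau$ of the demand from $i$ to the more profitable $j$, but only when the two are offered together.

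Finding this pair among the good assortments requires order $N^2/\tau^2$ customers, each costing order $\tau$. Finding $i$ and $j$ separately in other assortments requires order $N/\tau^2$ customers, each costing a constant. Large assortments do not speed up the second search, because the information about a product is bounded by a multiple of its market share.

## 5. A Dynamic Assortment Policy

### 5.1. Intuition: changes in demand can be traced to pairs

In this section the shock vector $(\zeta_0,\dots,\zeta_N)$ may have any known joint density. Fix $\mu$, and let $I$ be the choice from $S$. For distinct $i,j\in S^+$, define

$$q_{ij}(S,t)=\mathbb P(I=i,\ U_j+t>U_i),$$

and set $q_{ij}(S,t)=0$ if $i$ or $j$ is outside $S^+$. This is the demand that $i$ would lose to $j$ if the utility of $j$ rose by $t$. It is nondecreasing in $t$.

**Lemma 1.** *Let $h=\gamma-\mu$, with $h_0=0$. For every $S\subseteq\mathcal N$,*

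$$\max_{i\ne j}q_{ij}(S,h_j-h_i)\le d_S(\mu,\gamma)\le\sum_{i\ne j}q_{ij}(S,h_j-h_i).$$

In any family of assortments, each ordered pair $(i,j)$ has a member that is most sensitive to $h_j-h_i$ at a given accuracy. By Lemma 1, testing these $N(N+1)$ members controls the whole family. Which members they are depends on the unknown $\mu$, so the policy samples its tests at random.

### 5.2. The policy

The policy maintains a set $\mathcal A$ of candidate assortments and a set $\mathcal V$ of plausible mean vectors. To *test $A$ at accuracy $\delta$*, it offers $A$ to

$$\big\lceil2\delta^{-2}(|A|+1+2\log T)\big\rceil$$

customers. It then deletes from $\mathcal V$ every $\gamma$ for which $p(A,\gamma)$ is more than $\delta/2$ from the observed frequencies in total variation. An assortment $S$ is *resolved* at level $\xi$ if $r(S,\cdot)$ varies by at most $\xi$ over $\mathcal V$. Put

$$\alpha=L^4N\log T,\qquad \beta=C^5N^2(C+\log T)\log N,\qquad \xi_*=\min\{(\alpha/T)^{1/3},(\beta/T)^{1/2}\}.$$

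If the model is not known to be $L$-regular, put $\alpha=\infty$.

> **Algorithm 1.**
>
> **Step 1. Initialization.** Set $\mathcal A=\mathcal S$ and $\xi=1/2$.
>
> **Step 2. Exploration.** While $|\mathcal A|>1$ and $\xi\ge\xi_*$, run the following phase.
>
> 1. Set $\mathcal V=\Theta^N$.
> 2. If $\alpha/\xi^2\le\beta/\xi$, test every singleton at accuracy $\xi/(2L^2)$. *[Product tests]*
> 3. Otherwise set $\mathcal U=\mathcal A$, and repeat the following round until $\mathcal U$ is empty. Draw $2N(N+1)$ assortments independently and uniformly from $\mathcal U$, test each at accuracy $\xi/(2C(C+1))$, and remove from $\mathcal U$ all assortments resolved at level $\xi$. *[Candidate tests]*
> 4. Choose $\hat\mu\in\mathcal V$. Keep in $\mathcal A$ the assortments whose profit under $\hat\mu$ is within $2\xi$ of the best in $\mathcal A$. Halve $\xi$.
>
> **Step 3. Exploitation.** Offer one member of $\mathcal A$ to all remaining customers.

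If $\mathcal V$ ever becomes empty, the policy goes directly to Step 3.

**Performance analysis.**

**Theorem 3.** *Let $N,T\ge2$ and $1\le C\le N$. Suppose that the model is $L$-regular, or that the shocks have an arbitrary known joint density and $\alpha=\infty$. Algorithm 1 is consistent, and for every $\mu\in\Theta^N$,*

$$\mathcal R^\pi(T,\mu)\le K\min\{\alpha^{1/3}T^{2/3},\sqrt{\beta T}\}.$$

*If the optimal assortment is unique, then also*

$$\mathcal R^\pi(T,\mu)\le K\min\{\alpha/\Delta(\mu)^2,\ \beta/\Delta(\mu)\}.$$

Let $\mathcal R_L^*(N,C,T)$ be the supremum of $\inf_\pi\sup_\mu\mathcal R^\pi(T,\mu)$ over all $L$-regular models. Theorems 2(a) and 3 give the following.

**Corollary 1.** *For $L\ge L_0$, $T\ge N\ge5$ and $3\le C\le N$,*

$$c\min\{N^{1/3}T^{2/3},N\sqrt T\}\le\mathcal R^*_L(N,C,T)\le K\min\Big\{L^{4/3}(N\log T)^{1/3}T^{2/3},\ C^3N\sqrt{T\log N\log T}\Big\}.$$

## 6. Comparison with Existing Results

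The table compares our rates with the Logit results cited in Section 2. It treats $C\ge3$ and $L\ge L_0$ as fixed and omits logarithmic factors.

| | Logit | Regular models, worst case |
|---|---|---|
| Minimax regret | $\sqrt{NT}$ | $\min\{N^{1/3}T^{2/3},N\sqrt T\}$ |
| Coefficient of $\log T$ at gap $\Delta$ | $N/\Delta$ | $\min\{N/\Delta^2,N^2/\Delta\}$ |

The first term of each minimum is tight uniformly in the capacity. For $N\le T\le N^4$, the bounds of Corollary 1 differ by a factor of order $(\log T)^{1/3}$. For $1/N\le\Delta\le\Delta_0$, Theorems 1 and 3 determine the coefficient of $\log T$ up to a constant. In these ranges, forced testing of single products is essentially the best one can do. This includes $C=N$, where the Logit regret does not depend on $N$ at all.

None of this contradicts the bounds of Sauré and Zeevi, whose constants depend on the instance. It shows how large such constants must be. In particular, the factor $1/C$ in their bounds gives no worst-case saving beyond $C=3$.

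## 7. Discussion and Concluding Remarks

**Summary.** The number of unknown parameters does not determine the cost of assortment learning. With $N$ unknown means and a known noise distribution, the good assortments can behave like order $N^2$ unrelated bandit arms. For fixed capacity, and up to logarithmic factors, the worst-case regret is never greater than that of such a bandit.

**Limitations and open questions.** Our lower bounds concern specially constructed distributions, and we have not optimized the constants. They make no assertion about the Probit model and do not cover $C=2$. For $T>N^4$, a factor polynomial in $C$ remains between the bounds. Algorithm 1 enumerates assortments, and we do not know whether an optimization oracle would suffice to attain its guarantees efficiently.

## Appendix A: Proofs of the Main Results

### A.1. The hard instances

**The fractional part.** Call a distribution $H$ *admissible* if it is supported on $[0,1/4]$ and has density at most $1200$. Let $\Gamma(z)=\mathbb P(V-V'\le z)$ for independent $V,V'\sim H$. For $\tau,\epsilon>0$, say that $H$ has a *$(\tau,\epsilon)$-step at $z$* if $[z,z+2\tau]\subseteq[-1/2,1/2]$ and

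$$\Gamma(z+\tau)=\Gamma(z),\qquad\Gamma(z+2\tau)=\Gamma(z)+\epsilon.\tag{2}$$

Admissibility implies $\epsilon\le1200\tau$.

**Lemma 2.** *(a) For each integer $M\ge1$, some admissible $H$ has a $(\tau,6\tau)$-step with $\tau=1/(12M)$.*

*(b) There is one admissible $H_\star$ that, for every $t\in(0,1]$, has a $(\tau,\epsilon)$-step with $ct\le\tau\le t$ and $\epsilon\ge c\tau/\log^5(1/\tau)$.*

**The noise.** Let $\lambda=10^{-6}$, and draw an integer $Z$ as follows.

- With probability $1-\lambda$, draw $Z$ from $\{0,20,30\}$ with probabilities $3/8,3/8,1/4$. Call the resulting shock *ordinary*.
- With probability $\lambda$, draw $Z=l$ with probability $2^{4-l}$, for $l\ge5$.

Given $Z$, let $V$ be uniform on $[0,1]$ if $Z=0$, and let $V\sim H$ otherwise. Let $F_H$ be the distribution of $Z+V$. For $0\le\theta\le\lambda$, let $F_{H,\theta}$ be the mixture of $F_H$, with weight $1-\theta$, and the standard Gumbel distribution, with weight $\theta$.

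**Lemma 3.** *Let $H$ be admissible and $F=F_{H,\theta}$.*

*(a) For an absolute constant $L_0$, the model is $L_0$-regular on $\Theta_0$ for all $N$ and $C$.*

*(b) If $\gamma$ and $\mu$ differ only in coordinates $i$ and $j$, each by at most $\tau\le1$, then for every $S$,*

$$\mathrm{KL}\big(p(S,\mu)\,\|\,p(S,\gamma)\big)\le K\tau^2\big(p_i(S,\mu)+p_j(S,\mu)\big).$$

*(c) If $\theta>0$, then $\mu\mapsto p(\mathcal N,\mu)$ is a Lipschitz bijection from $\mathbb R^N$ onto the strictly positive probability vectors, with locally Lipschitz inverse.*

**The products.** Split $\mathcal N$ into an anchor $a$ and classes $X$ and $Y$ whose sizes differ by at most one.

| Product | Margin | Mean utility |
|---|---|---|
| $a$ | $1$ | $13$ |
| $i\in X$ | $0.66$ | $11+x_i$ |
| $j\in Y$ | $0.72$ | $9+y_j$ |

All offsets $x_i,y_j$ lie in $[1/4,3/4]$. Two products $i_0\in X$ and $j_0\in Y$ receive an extra margin $b\in[0,\lambda]$. A *triple* is an assortment $S_{ij}=\{a,i,j\}$ with $i\in X$ and $j\in Y$.

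**Lemma 4.** *For all these choices, every triple earns more than $0.8$, and at least $10^{-3}$ more than every assortment that is not a triple. In a triple, each product is chosen with probability at least $1/6$, and no purchase has probability at least $1/25$.*

**Lemma 5.** *Let $\theta=0$. There are an absolute constant $\rho\in(0,2\lambda]$ and a vector $v$ depending only on $H$ such that the choice probabilities in $S_{ij}$ are*

$$(p_a,p_i,p_j,p_0)=v+\rho\,\Gamma(y_j-x_i)\,(0,-1,1,0).$$

**The alternatives.** Suppose $H$ has a $(\tau,\epsilon)$-step at $z$. Put $\eta=0.06\rho\epsilon$, so that $\eta\le\lambda$ and $\eta\le K\tau$. We use

$$b\in\{0,\eta/2\},\qquad 0\le\theta\le\eta\tau/1000 .$$

Let $\mu$ have offsets $x_i=(1-z)/2$ and $y_j=(1+z)/2$ for all $i,j$. Obtain $\mu^{ij}$ from $\mu$ by lowering $x_i$ by $\tau$ and raising $y_j$ by $\tau$. All offsets remain in $[1/4,3/4]$.

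Let $\mathcal P=X\times Y$ if $b=0$, and $\mathcal P=(X\setminus\{i_0\})\times(Y\setminus\{j_0\})$ otherwise. Since $N\ge5$, we have $|\mathcal P|\ge N^2/25$.

Fix $(i,j)\in\mathcal P$, and first take $\theta=0$. By (2) and Lemma 5, passing from $\mu$ to $\mu^{ij}$ changes the choice distribution of no triple except $S_{ij}$. There it moves probability $\rho\epsilon$ from $i$ to $j$, which raises the profit by $\eta$. The extra margins add at most $b$ to the profit of any triple, and they add at least $b/6$ more to $S_{i_0j_0}$ than to any other triple.

Allowing $\theta>0$ changes each triple's choice distribution by at most $4\theta$ in total variation. It therefore changes profit differences between triples by at most $8\theta\le\eta/100$. Together with Lemma 4, this gives two facts.

- **(G1)** Under $\mu^{ij}$, the triple $S_{ij}$ beats every other assortment by at least $\eta/3$.
- **(G2)** If $b=\eta/2$, then under $\mu$ the triple $S_{i_0j_0}$ beats every other assortment by at least $\eta/15$.

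**The information collected.** Fix a policy and a horizon. Let $n_S$ be the expected number of offers of $S$ under $\mu$, and write $n_{ij}=n_{S_{ij}}$. Let $D_{ij}$ be the Kullback–Leibler divergence between the laws of the history under $\mu$ and under $\mu^{ij}$. By the chain rule,

$$D_{ij}=\sum_Sn_S\,\mathrm{KL}\big(p(S,\mu)\,\|\,p(S,\mu^{ij})\big).$$

Recall that $\mathrm{KL}(p\|p')\le\sum_l(p_l-p'_l)^2/p'_l$, and that all choice probabilities in a triple are at least $1/25$. The divergence per offer is thus at most $K\tau^2$ for $S_{ij}$, at most $K\theta^2$ for any other triple containing $i$ or $j$, and zero for the remaining triples.

For assortments that are not triples, use Lemma 3(b) and $\sum_{(i,j)\in\mathcal P}(p_i+p_j)\le N$. By Lemma 4, these assortments are offered at most $1000\,\mathcal R^\pi(T,\mu)$ times in expectation.

Let $D'_{ij}$ be the part of $D_{ij}$ contributed by assortments other than $S_{ij}$. Let $n'$ be the expected number of offers, under $\mu$, of triples that meet some pair in $\mathcal P$. Each triple meets at most $N$ pairs, so

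$$D_{ij}\le K\tau^2n_{ij}+D'_{ij},\qquad \sum_{(i,j)\in\mathcal P}D'_{ij}\le KN\tau^2\big(\mathcal R^\pi(T,\mu)+\eta^2n'\big).\tag{3}$$

### A.2. Proof of Theorem 1

Set $\Delta_0=0.002\rho$ and $M=\lfloor\Delta_0/\Delta\rfloor$. Take $H$ from Lemma 2(a), with $b=\eta/2$ and $\theta=\eta\tau/1000$. Then $\eta/15=\Delta_0/M\in[\Delta,2\Delta]$, and $\tau\le K\Delta$. By (G2), the optimum under $\mu$ is unique and $\Delta(\mu)\ge\Delta$.

Fix $(i,j)\in\mathcal P$, and let $B$ be the event that $S_{ij}$ is offered more than $T/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári 2020, Theorem 14.2) states that $P(B)+Q(B^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for any probability measures $P,Q$. With (G1) and (G2), it gives

$$\tfrac12e^{-D_{ij}}\le\frac{2}{\Delta T}\big(\mathcal R^\pi(T,\mu)+\mathcal R^\pi(T,\mu^{ij})\big).$$

By consistency, $D_{ij}\ge\frac12\log T$ for all pairs in $\mathcal P$ once $T$ is large.

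Suppose at least half of the pairs have $D'_{ij}\ge\frac14\log T$. The triples counted by $n'$ are suboptimal under $\mu$, so $n'\le15\,\mathcal R^\pi(T,\mu)/\eta$. The second inequality in (3) then gives

$$\tfrac18|\mathcal P|\log T\le KN\tau^2\,\mathcal R^\pi(T,\mu),$$

which is (a). Otherwise, the first inequality in (3) gives $n_{ij}\ge c\tau^{-2}\log T$ for at least half of the pairs, which is (b). Each offer counted in (b) loses at least $\Delta$, and the final assertion follows. ∎

### A.3. Proof of Theorem 2

Take $b=0$, so that $|\mathcal P|\ge4$. Let

$$t=c_1\min\{(N/T)^{1/3},\,N/\sqrt T\},$$

where $c_1\le1$ is a small absolute constant. Since $T\ge N$, we have $t\le1$. We claim that, for any step with $\tau\le t$, every policy has regret at least $\eta T/6$ at $\mu$ or at some $\mu^{ij}$.

We may assume $\mathcal R^\pi(T,\mu)\le\eta T$. Using $\sum n_{ij}\le T$, $n'\le T$ and $\eta\le K\tau$ in (3), we obtain

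$$\frac1{|\mathcal P|}\sum_{\mathcal P}D_{ij}\le K\Big(\frac{\tau^2T}{N^2}+\frac{\tau^3T}{N}\Big)\le\frac18$$

when $c_1$ is small enough.

By Pinsker's inequality, the expected number of offers of $S_{ij}$ under $\mu^{ij}$ is at most $n_{ij}+T\sqrt{D_{ij}/2}$. By Jensen's inequality, the average of this bound over $\mathcal P$ is at most $T/4+T/4$. For some pair, (G1) therefore gives $\mathcal R^\pi(T,\mu^{ij})\ge\eta T/6$. This proves the claim.

For (a), use Lemma 2(a) with $M=\lceil1/(12t)\rceil$, and take $\theta=\eta\tau/1000$. Then $t/13\le\tau\le t$ and $\eta\ge ct$.

For (b), take $F_\star=F_{H_\star}$ and $\theta=0$. Lemma 2(b) gives $\eta\ge ct/\log^5T$.

In both cases the result follows from $tT=c_1\min\{N^{1/3}T^{2/3},N\sqrt T\}$. ∎

### A.4. Proof of Theorem 3

**Step 1: valid tests.** Call a test of $A$ at accuracy $\delta$ *valid* if the observed frequencies are within $\delta/2$ of $p(A,\mu)$. By Hoeffding's inequality and a union bound over the subsets of $A^+$, a test on $n$ customers is invalid with conditional probability at most $2^{|A|+1}e^{-n\delta^2/2}\le T^{-2}$. A valid test does not delete $\mu$, and it leaves only vectors $\gamma$ with $d_A(\mu,\gamma)\le\delta$.

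Consider an auxiliary run in which Step 2 is not cut off by the horizon, Step 3 lasts $T$ periods, and the run is aborted after its first invalid test. At most $T$ tests begin within the true horizon, and the first $T$ tests are all valid with probability at least $1-1/T$. The regret is therefore at most one plus the expected loss of the auxiliary run. We analyze that run, in which every decision is based on valid tests.

**Step 2: elimination.** After product tests, (R2) gives $\|\gamma-\mu\|_\infty\le\xi/(2L)$ for all $\gamma\in\mathcal V$. By (R1) and (1), every assortment is then resolved. After candidate tests, every member of $\mathcal A$ is resolved by construction.

In both cases $|r(S,\hat\mu)-r(S,\mu)|\le\xi$ on $\mathcal A$. Hence optimal assortments survive the phase, and every survivor is within $4\xi$ of optimal. Since $\xi$ is then halved, whenever the while condition is checked we have

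$$r^*(\mu)-r(S,\mu)\le8\xi\quad\text{for all }S\in\mathcal A.\tag{4}$$

This also holds initially, when $\xi=1/2$.

**Step 3: the number of candidate tests.** Fix a phase with candidate tests, and let $\delta=\xi/(2C(C+1))$. For each of the $N(N+1)$ ordered pairs of distinct alternatives, define

$$J_{ij}(S)=\{t\in\mathbb R:q_{ij}(S,t)\le\delta\}.$$

For fixed $(i,j)$, these sets are closed downward in $\mathbb R$, so they are totally ordered by inclusion. In a list of assortments, call an entry *exposed* if, for some $(i,j)$, its set $J_{ij}$ is strictly contained in that of every other entry. A list has at most $N(N+1)$ exposed entries.

Append an assortment $S$ to the list drawn in one round. Suppose that the tests in this round are valid and that $S$ is not exposed. For each $(i,j)$, some tested $A$ then has $J_{ij}(A)\subseteq J_{ij}(S)$. If $\mu+h$ remains in $\mathcal V$, the left inequality of Lemma 1 gives $h_j-h_i\in J_{ij}(A)$, and hence $q_{ij}(S,h_j-h_i)\le\delta$. Only the pairs within $S^+$ contribute to the right inequality, so

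$$d_S(\mu,\mu+h)\le C(C+1)\delta=\xi/2 .$$

By (1), $S$ is resolved.

Now let $S$ be an independent uniform draw from $\mathcal U$. The extended list is exchangeable, so $S$ is exposed with probability at most $N(N+1)/(2N(N+1)+1)<1/2$. Counting $\mathcal U$ as empty after an abort, each round therefore at least halves its expected size. The expected number of rounds in the phase is at most

$$\sum_{s\ge0}\min\{1,2^{-s}|\mathcal S|\}\le\log_2|\mathcal S|+3\le KC\log N .$$

**Step 4: the loss.** Each candidate test uses at most $KC^4(C+\log T)/\xi^2$ customers, and by (4) each of them costs at most $8\xi$. A phase with candidate tests thus has expected loss at most $K\beta/\xi$. A phase with product tests uses at most $K\alpha/\xi^2$ customers. By the rule for choosing between the two, every phase has expected loss at most $K\phi(\xi)$, where

$$\phi(\xi)=\min\{\alpha/\xi^2,\beta/\xi\}.$$

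The function $\phi$ is decreasing, satisfies $2\phi(\xi)\le\phi(\xi/2)\le4\phi(\xi)$, and has $\phi(\xi_*)=\xi_*T$.

All phases have $\xi\ge\xi_*$, so together they cost at most $K\xi_*T$. Exploitation costs nothing if $|\mathcal A|=1$, and otherwise costs at most $8\xi_*T$ by (4). This proves the first bound.

Suppose the optimum is unique, and write $\Delta=\Delta(\mu)$. By (4), a phase is run only if $\xi\ge\Delta/8$, so the phases cost at most $K\phi(\Delta)$. Exploitation has positive cost only if $\xi_*\ge\Delta/8$. In that case its cost is at most $8\phi(\xi_*)\le K\phi(\Delta)$. This proves the second bound.

Finally, fix any $\mu$, allowing several optimal assortments. If all assortments are optimal, the regret is zero. Otherwise, by (4), candidate tests and exploitation cost nothing once $8\xi<\Delta(\mu)$, so together they cost at most $K\beta/\Delta(\mu)$. Product tests occur only when $\xi\ge\alpha/\beta$, and cost at most $K\beta^2/\alpha$ in total. Both quantities are $O(\log T)$, so the policy is consistent. ∎

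## Appendix B: Proofs of the Auxiliary Results

**Proof of Lemma 1.** Use the same shocks under $\mu$ and $\gamma$, and let $I$ and $I'$ be the two choices. If $I=i$ and $I'=j\ne i$, then $U_j+h_j-h_i>U_i$. A union bound on $\mathbb P(I\ne I')$ gives the right inequality.

For the left inequality, fix distinct $i,j\in S^+$ and let $B=\{l\in S^+:h_l>h_i\}$. A customer can only switch to an alternative with a strictly larger value of $h$. Thus $I\in B$ implies $I'\in B$. On the event defining $q_{ij}(S,h_j-h_i)$, the customer leaves $i$, so $I\notin B$ and $I'\in B$. Therefore

$$q_{ij}(S,h_j-h_i)\le\mathbb P(I'\in B)-\mathbb P(I\in B)\le d_S(\mu,\gamma).\qquad∎$$

**Proof of Lemma 2.** Define the comb

$$G(M,\tau)=\bigcup_{m=0}^{M-1}[3m\tau,\,3m\tau+\tau].$$

No difference of two of its points lies in $(-2\tau,-\tau)$. The pairs of points with difference in $[-\tau,0]$ lie in a common tooth and have total area $M\tau^2/2$.

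(a) Let $H$ be uniform on $G(M,\tau)$ with $\tau=1/(12M)$. Its density is $12$, and it has a step at $z=-2\tau$ with $\epsilon=1/(2M)=6\tau$.

(b) We place combs of all scales so that their differences do not interfere. The placement adapts the digit construction of progression-free sets (Erdős and Turán 1936).

Encode each integer $k\ge1$ by $\lfloor\log_2k\rfloor$ zeros followed by its binary expansion (Elias 1975). The codeword $(e_{k,s})_s$ has length $m_k=2\lfloor\log_2k\rfloor+1$, and no codeword is a prefix of another. Put $\sigma_k=\sum_se_{k,s}5^{-s}\in[0,1/4)$.

Suppose $k,k',k''$ are not all equal, and let $m$ be the shortest of their three code lengths. There is a first position $s\le m$ at which the three codewords do not all agree. At that position $|e_{k',s}+e_{k'',s}-2e_{k,s}|\ge1$, so

$$|\sigma_{k'}+\sigma_{k''}-2\sigma_k|\ge5^{-s}-2\sum_{s'>s}5^{-s'}\ge\tfrac12\,5^{-m}.\tag{5}$$

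Set $\ell_k=5^{-m_k}/10$, $t_k=\ell_k/(3\cdot2^k)$ and $G_k=G(2^k,t_k)\subseteq[0,\ell_k]$. Define

$$W=\bigcup_k(\sigma_k+G_k)\ \cup\ \bigcup_k(1-\sigma_k+G_k).$$

The first union lies in $[0,0.27]$ and the second in $[0.75,1.02]$. The Lebesgue measure of $W$ satisfies $1/150\le|W|\le1$.

Suppose $v,v'\in W$ and $v-v'\in1-2\sigma_k+[-2t_k,0]$. This difference exceeds $0.27$, so $v\in1-\sigma_{k'}+G_{k'}$ and $v'\in\sigma_{k''}+G_{k''}$ for some $k',k''$. It follows that

$$|\sigma_{k'}+\sigma_{k''}-2\sigma_k|\le\max\{\ell_{k'},\ell_{k''}\}+2t_k\le\tfrac15\,5^{-m}.$$

By (5), $k'=k''=k$. Only the two copies of $G_k$ therefore contribute differences in this window.

Let $H_\star$ be uniform on $W/8$. It is admissible. For every $k$, it has a step at $z=(1-2\sigma_k-2t_k)/8$ with

$$\tau=\frac{t_k}8,\qquad\epsilon=\frac{2^kt_k^2}{2|W|^2}\ge\frac{\ell_kt_k}6 .$$

Finally, $\ell_k\ge k^{-5}/50$, $k\le\log_2(1/\tau)$, and $2\le t_k/t_{k+1}\le50$. Choosing the first $k$ with $t_k/8\le t$ proves the assertion. ∎

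**Proof of Lemma 3.** We first bound the hazard rate. The density of $F_H$ at $x$ is at most $1200\,\mathbb P(Z=\lfloor x\rfloor)$, and $1-F_H(x)\ge\mathbb P(Z>\lfloor x\rfloor)$. For $x\ge31$, these two probabilities of $Z$ are equal. For $x<31$, the second is at least $2^{-26}\lambda$. The Gumbel hazard rate is at most one. Hence $f\le\Lambda(1-F)$ for an absolute constant $\Lambda$, which means that $\log(1-F)$ is $\Lambda$-Lipschitz.

For nonempty $S$ and $l\in S^+$,

$$p_l(S,\mu)=\mathbb E\Big[1-F\Big(\max_{l'\in S^+\setminus\{l\}}(\mu_{l'}+\zeta_{l'})-\mu_l\Big)\Big].$$

Thus $\|\gamma-\mu\|_\infty\le t$ implies

$$e^{-2\Lambda t}\le p_l(S,\gamma)/p_l(S,\mu)\le e^{2\Lambda t}.\tag{6}$$

(a) By (6), $d_S(\mu,\gamma)\le1-e^{-2\Lambda t}\le2\Lambda t$, which is (R1).

For (R2), let $x\in[8,14]$. For every $v\in[0,1/4]$, some integer $l\in[8,14]$ has $l+v\in[x,x+1]$. So $F_H$ gives this interval mass at least $2^{-10}\lambda$. Also $f\ge1/4$ on $[0,1]$. Hence the density of $\zeta_0-\zeta_1$ at $x$ is at least

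$$\int_0^1f(x+v)f(v)\,dv\ge2^{-13}\lambda .$$

Since $\psi$ is the distribution function of $\zeta_0-\zeta_1$, (R2) follows.

(b) Write $p=p(S,\mu)$ and $p'=p(S,\gamma)$. Changing only $\mu_i$ moves $p_i$ in one direction and all other probabilities in the opposite direction. The $\ell_1$ change is therefore twice the change in $p_i$. Changing the two coordinates in turn and using (6) gives $\|p-p'\|_1\le K\tau(p_i+p_j)$. By (6) again,

$$\mathrm{KL}(p\|p')\le\max_{l\in S^+}\frac{|p_l-p'_l|}{p'_l}\,\|p-p'\|_1\le K\tau^2(p_i+p_j).$$

(c) The map is Lipschitz by (6). Given a strictly positive probability vector $\nu$, consider the differentiable convex function

$$\mu\mapsto\mathbb E\max_{0\le l\le N}(\mu_l+\zeta_l)-\sum_l\nu_l\mu_l .$$

It is at least $\mathbb E\zeta_0+(\min_l\nu_l)\|\mu\|_\infty$, so it has a minimizer. Its partial derivatives are $p_l(\mathcal N,\mu)-\nu_l$, which proves surjectivity.

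Next let $h=\gamma-\mu\ne0$, and choose $i,j$ with $t=h_j-h_i\ge\|h\|_\infty$. Let $g$ be the vector of Logit choice probabilities at $\mu$. With probability $\theta^{N+1}$ all shocks come from the Gumbel component, so Lemma 1 gives

$$d_{\mathcal N}(\mu,\gamma)\ge\theta^{N+1}\frac{g_ig_j(e^t-1)}{1+g_j(e^t-1)}\ge\theta^{N+1}(\min_lg_l)^2\big(1-e^{-\|h\|_\infty}\big).$$

The factor $\min_lg_l$ is positive and continuous in $\mu$. Hence the map is injective and its inverse is locally Lipschitz. ∎

**Proof of Lemma 4.** First suppose that all shocks are ordinary and $b=0$. Using subscripts for the value of $Z$, utilities are almost surely ordered as

$$a_{30}>X_{30}>Y_{30}>a_{20}>X_{20}>0_{30}>Y_{20}>0_{20}>a_0,$$

and all remaining possibilities lie below $a_0$.

Consider the anchor together with $m$ products from $X$ and $k-m$ from $Y$. With $u=3/4$, the total choice probabilities of the anchor and the two classes are

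$$
\begin{aligned}
p_a&=\tfrac14+u^{k+1}\big(\tfrac12+\tfrac3{16}2^{-k}\big),\\
p_X&=u(1-u^m)+\tfrac12u^{k+1}(1-2^{-m}),\\
p_Y&=u(u^m-u^k)+\tfrac12u^{k+2}(2^{-m}-2^{-k}).
\end{aligned}
$$

The profit $p_a+0.66p_X+0.72p_Y$ equals $0.745+\frac3{1600}\Psi(m,k)$, where

$$\Psi(m,k)=24u^m+u^k\big(44-24\cdot2^{-m}-33\cdot2^{-k}\big).$$

Its values for $k\le3$, to three decimals, are as follows.

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|---|
| $k=0$ | 11.000 | | | |
| $k=1$ | 26.625 | 29.625 | | |
| $k=2$ | 30.609 | **31.359** | 30.234 | |
| $k=3$ | 30.697 | 29.760 | 27.791 | 25.682 |

For $k\ge4$, we have $\Psi\le24u^m+0.32(44-24\cdot2^{-m})$. This bound is $30.4$ for $m=0$, is $28.24$ for $m=1$, and is below $28$ for $m\ge2$.

So a triple earns more than $0.8037$, and beats every other type of assortment containing the anchor by more than $0.0012$. Its choice probabilities are $(p_a,p_X,p_Y,p_0)=(0.481,0.293,0.180,0.046)$ to three decimals.

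Now return to the actual model. If $k\le12$, at most 14 shocks matter, and all are ordinary with probability at least $1-28\lambda$. Probabilities thus change by at most $28\lambda$. Profits, including the extra margins, change by at most $29\lambda$. This proves the assertions for these assortments.

If $k>12$, deleting non-anchor products until 12 remain can only raise $p_a$. Hence $p_a\le\frac14+u^{13}+28\lambda<0.275$, and the profit is at most $0.72+\lambda+0.28p_a<0.798$. Finally, an assortment without the anchor earns at most $0.72+\lambda$. ∎

**Proof of Lemma 5.** The anchor's utility is always at least $13$. Any other alternative with $Z=0$ has utility at most $12.75$ and is never chosen.

If $Z_i\ne0$, then $U_i\in11+Z_i+[1/4,1]$. Likewise, if $Z_j\ne0$, then $U_j\in9+Z_j+[1/4,1]$. These utilities exceed $14$, so they beat an anchor with $Z_a=0$. When the anchor or the no-purchase option has $Z\ne0$, its utility lies in $\mathbb Z+[0,1/4]$.

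Almost surely, then, the offsets affect no relevant comparison except the one between $i$ and $j$. They affect the choice only on the event

$$E=\big\{Z_i\ne0,\ Z_j\ne0,\ 11+Z_i=9+Z_j\ge\max(13+Z_a,\,Z_0)\big\}.$$

On $E$, the customer chooses $j$ if $V_i-V_j<y_j-x_i$, and chooses $i$ otherwise. Given $E$, the variables $V_i$ and $V_j$ are independent with distribution $H$. The formula follows with $\rho=\mathbb P(E)$, which does not depend on $H$.

The outcome $(Z_i,Z_j,Z_a,Z_0)=(5,7,0,0)$ shows that $\rho>0$. On $E$, the shocks of $i$ and $j$ cannot both be ordinary, so $\rho\le2\lambda$. ∎
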